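# How Many Scalars Remove Participation Bias? Tight Bounds for Agnostic Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—When clients take part in federated learning at unknown and unequal rates, plain averaging minimizes a participation-weighted objective instead of the average client loss. The FedeRage algorithm of Rahimi and Kalogerias counters this with a convex local objective that shares one extra scalar, a Conditional Value-at-Risk (CVaR) threshold. We determine how much bias this approach can remove. With $k$ thresholds and private random offsets, plain averaging reaches excess average loss $\mathcal O(1/\sqrt k)$, given only a lower bound on the participation weights. We prove that no convex local objective built from the losses and $k$ shared scalars does better, once the number $N$ of clients exceeds a constant multiple of $k$. In model dimension at least $k$, this holds even if the weights differ by only a factor of two. It holds in every dimension if they may differ by a factor of order $k^{3/2}$. In high dimension, bias $\varepsilon$ therefore costs $\Theta(\min\{N,\varepsilon^{-2}\})$ scalars. The lower bounds allow infinite precision and arbitrary conditioning. They rest on a stability inequality: deleting a typical term from a randomly weighted sum of $n$ convex functions on $\mathbb R^m$ changes the law of its minimizer by $\mathcal O((m/n)^{1/4})$ in total variation.

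**Index Terms**—Federated learning, partial participation, conditional value-at-risk, lower bounds, convex surrogates, algorithmic stability.

## I. Introduction

In federated learning (FL), clients improve a common model on their own data and a server averages the results [2]. Only some clients reach the server in a given round, and some reach it far more often than others. The Random Access Model (RAM) [3], [1] describes this by drawing the cohort of each round from a fixed law that nobody knows. Federated Averaging (FedAvg) then minimizes a sum of client losses with weights induced by that law [4], [1]. If the goal is the average client loss, the resulting error does not vanish with more rounds.

Rahimi and Kalogerias [1] keep the plain average and change the local objective. Their algorithm, FedeRage, appends one threshold to the model and runs FedAvg on a jointly convex mean–CVaR objective. They prove convergence for this objective and argue that it gives extra weight to rarely available clients. They also propose objectives with several CVaR terms as future work.

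This paper asks how close such a design can come to the average client loss with $k$ extra scalars. The answer is an excess loss of order $1/\sqrt k$. A randomized multi-CVaR objective attains it, and no convex objective of this kind does better.

### A. Prior Work

*Correcting the aggregation.* Participation bias can be removed by transport-based weights, subject to a feasibility condition, when the availability law is known [5]. It can also be removed by recording each client's participation history [6] or latest update [7]. These methods use information that a fixed local objective with anonymous averaging lacks. Bias floors are known for misspecified weightings [8], whereas our lower bounds range over all convex local objectives.

*Risk-averse local objectives.* The threshold representation of CVaR [9] underlies [3], [1]. Related federated and centralized methods appear in [10], [11]. Their guarantees concern the risk of a nominal distribution. They do not give vanishing excess average loss when that distribution is skewed.

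*Dimension of convex surrogates.* The closest lower bounds are those on convex calibration dimension [13] and convex elicitation complexity [14]. They use the fact that the distributions sharing a minimizer in $\mathbb R^m$ contain a flat of codimension at most $m$, and we start from the same fact. Those bounds concern exact consistency. Here the target does not depend on the weights at all, and a flat need not contain any instance with different data. We need a quantitative argument that passes from one collection of datasets to another.

*Sketches and borrowed tools.* Estimating a sum from randomized extrema is classical [15], [16], and the Gumbel form that we use appears in [17]. Counting distinct elements has an $\Omega(\varepsilon^{-2})$ lower bound in bits [18], which does not limit real coordinates. We also borrow the stability of regularized minimization [19], the density formula of objective perturbation [20], leave-one-out leverage scores as in [21], and Assouad's method [22].

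*A note on terminology.* As in [1], "agnostic" refers to ignorance of the participation law. The objective called agnostic in [12] is called the worst-client loss here.

### B. Motivation for Counting Scalars

The appeal of FedeRage is that it shares very little beyond the model. It is not obvious that this restricts anything. One real number can encode a whole dataset, and a steep penalty lets a very rare client control the minimizer. We show that convexity and uncertainty about the weights together prevent this from happening for many clients at once.

***Contributions.***

- *Bias removal by plain averaging.* A multi-CVaR objective with $k$ thresholds has bias $\mathcal O(1/\sqrt k)$. It needs no client identities, shared randomness, or participation records (Theorem 1).
- *A deletion inequality.* The minimizer of a randomly weighted convex sum is stable in total variation, with a bound depending only on the dimension and the number of terms (Theorem 2).
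- *Matching lower bounds.* The order $1/\sqrt k$ is optimal under mild skew in high dimension, and under polynomial skew in every dimension (Theorems 3 and 4, Corollary 2).

**Paper organization.** Section II defines the class of methods and their bias. Section III gives the construction. Section IV proves the lower bounds, and Section V lists what remains open.

## II. Problem Definition

Models lie in the ball $\mathcal C=\{\theta\in\mathbb R^d:\|\theta\|\le R\}$. Every data point has a nonnegative, convex, $G$-Lipschitz loss on $\mathcal C$. Client $i\in[N]$ holds a dataset $D_i$ with mean loss $f_i$. The target is
$$\bar f(\theta)=\frac1N\sum_{i=1}^N f_i(\theta).$$

### A. Participation

In each round the RAM independently draws a nonempty cohort $S\subseteq[N]$ from a fixed law. Following [1], the participation weights are
$$p_i=\mathbb E\big[\mathbf 1\{i\in S\}/|S|\big].$$
Every probability vector $p$ arises in this way, for example from singleton cohorts. An *instance* consists of $N$ datasets and a vector $p$ whose *skew* $\max_ip_i/\min_ip_i$ is at most a given number $\Gamma$.

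### B. Convex Lifts and Their Bias

A *convex lift of dimension $m$* consists of:

- a nonempty closed convex set $\mathcal U\subseteq\mathbb R^m$ and a random seed $\omega$;
- a rule that maps $(i,D_i,\omega)$ to a convex Lipschitz function $g_i:\mathcal U\to\mathbb R$;
- a Borel read-out $\vartheta_\omega:\mathcal U\to\mathcal C$.

These may depend on $N,d,G,R,\Gamma$, but not on $p$. No bound is placed on the Lipschitz constants.

FedAvg with local objectives $g_i$ minimizes $\sum_ip_ig_i$. We require this sum to have a minimizer on every instance, and write $u^\star$ for the one of least norm. All rules are assumed measurable. The *bias* of the lift is
$$\boxed{\ \sup_{\text{instances}}\ \mathbb E_\omega\Big[\bar f\big(\vartheta_\omega(u^\star)\big)-\min_{\mathcal C}\bar f\Big].\ }$$
Our lower bounds therefore also hold if the worst minimizer is used. Our upper bounds hold for every minimizer.

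### C. Loss-Based Lifts

A lift is *loss-based with $k$ scalars* if $\mathcal U=\mathcal C\times\mathcal B$ with $\mathcal B\subseteq\mathbb R^k$, the read-out returns $\theta$, and $g_i(\theta,\beta)$ sees $\theta$ only through the local losses and a norm penalty. Formally, we require $g_i(\theta,\beta)\le g_i(\theta',\beta)$ whenever $\|\theta\|\le\|\theta'\|$ and each point of $D_i$ has the same loss at $\theta$ and $\theta'$.

FedeRage is loss-based with $k=1$. Its local objective is
$$g_i(\theta,\beta)=\mathbb E_\xi\Big[(1-\gamma)f(\theta;\xi)+\gamma\beta+\frac\gamma\alpha\big(f(\theta;\xi)-\beta\big)_+\Big],$$
where $f(\theta;\xi)$ is the mean loss on a mini-batch $\xi$ of any size from $D_i$. A nonnegative combination of $k$ such objectives with separate thresholds is loss-based with $k$ scalars.

## III. Proposed Approach: Perturbed Multi-CVaR Averaging

### A. Private Offsets

Adding thresholds does not help if $g_i$ depends on $D_i$ alone. Let $3$ divide $N$, and give the two losses $G(R\pm\theta_1)$ to two thirds and one third of the clients, in either order. Weights of skew $2$ can give each loss total mass $1/2$. Both instances then have the same minimizer $u^\star$, and their excess losses add up to $2GR/3$. The bias is at least $GR/3$, whatever the dimension of the lift.

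We break this symmetry privately. Client $i$ draws independent standard Gumbel variables $z_{i1},\dots,z_{ik}$ once. With $\tilde f_i=f_i-f_i(0)$, it uses
$$\boxed{\ g_i(\theta,\beta)=\frac\lambda2\|\theta\|^2+\frac1k\sum_{l=1}^k\Big[\beta_l+\frac1\alpha\big(\tilde f_i(\theta)+\tau z_{il}-\beta_l\big)_+\Big]\ }\tag{1}$$
on $\mathcal C\times\mathbb R^k$, where $\lambda=2G/(R\sqrt k)$ and $\tau=GR\sqrt k$. Any $0<\alpha\le\min_ip_i$ will do, such as $\alpha=1/(\Gamma N)$.

> **Algorithm 1: Perturbed Multi-CVaR Averaging**
>
> 1. Use the coordinates $u=(\theta,\beta/(G\sqrt k))$ and set $\hat u^0=0$.
> 2. In round $t=0,\dots,T-1$, each client starts at $\hat u^t$ and takes $H$ projected subgradient steps of size $\eta$ on (1), using its full dataset.
> 3. The server sets $\hat u^{t+1}$ to the plain average of the vectors that it receives.
> 4. Return the model component $\bar\theta$ of $\bar u=\frac1T\sum_{t<T}\hat u^t$.

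### B. Bias and Convergence

**Theorem 1 (Bias of Perturbed Multi-CVaR).** *The lift (1) has bias at most $3GR/\sqrt k$. With $\eta=\alpha R\sqrt k\,(4+\log N)/(4GH\sqrt T)$, Algorithm 1 satisfies*
$$\boxed{\ \mathbb E\bar f(\bar\theta)-\min_{\mathcal C}\bar f\le\frac{3GR}{\sqrt k}+\frac{4GR\,k^{3/2}(4+\log N)}{\alpha\sqrt T}.\ }$$

*Proof.* *(i) The weights disappear.* Let $v\in\mathbb R^N$ and $\beta\in\mathbb R$. Since $p_i\ge\alpha$,
$$\beta+\frac1\alpha\sum_ip_i(v_i-\beta)_+\ge\beta+(\max_iv_i-\beta)_+\ge\max_iv_i,$$
with equality at $\beta=\max_iv_i$. Put $F=\sum_ip_ig_i$ and $\phi(\theta;z)=\max_i(\tilde f_i(\theta)+\tau z_i)$. Then
$$\Phi(\theta):=\min_\beta F(\theta,\beta)=\frac\lambda2\|\theta\|^2+\frac1k\sum_l\phi(\theta;z_{\cdot l}).$$
Let $\theta^\star$ be its unique minimizer.

*(ii) The mean of $\phi$.* Multiplying Gumbel distribution functions shows that $\phi(\theta;z)$ has the law of $\tau\log\sum_ie^{\tilde f_i(\theta)/\tau}+\tau z_1$. Hence $\bar\phi(\theta):=\mathbb E\phi(\theta;z)$ equals $\tau\log\big(\frac1N\sum_ie^{\tilde f_i(\theta)/\tau}\big)$ up to a constant. Since $|\tilde f_i|\le GR$, Jensen's inequality and Hoeffding's lemma show that $\bar\phi-\bar f$ takes values in an interval of length
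$$\frac{G^2R^2}{2\tau}=\frac{GR}{2\sqrt k}.$$

*(iii) Stability.* Each $\phi(\cdot;z)$ is convex and $G$-Lipschitz. Replace $z_{\cdot l}$ by an independent copy, and let $\theta'$ be the new minimizer. Adding the two strong convexity inequalities gives $\lambda\|\theta^\star-\theta'\|^2\le(2G/k)\|\theta^\star-\theta'\|$. Thus
$$\mathbb E\bar\phi(\theta^\star)=\mathbb E\phi(\theta';z_{\cdot l})\le\mathbb E\phi(\theta^\star;z_{\cdot l})+\frac{2G^2}{\lambda k}.$$
Average over $l$ and use $\Phi(\theta^\star)\le\Phi(\theta)$ for a fixed $\theta\in\mathcal C$. This gives
$$\mathbb E\bar\phi(\theta^\star)-\bar\phi(\theta)\le\frac{\lambda R^2}2+\frac{2G^2}{\lambda k}=\frac{2GR}{\sqrt k}.$$
By (ii), $\mathbb E\bar f(\theta^\star)-\min\bar f\le 5GR/(2\sqrt k)$.

*(iv) Convergence.* This step follows the argument of [1]. In the coordinates $u$, the subgradients of (1) have norm at most $\Lambda=4G/\alpha$. Let $u^\circ$ be the minimizer of $F$ with $\beta_l=\phi(\theta^\star;z_{\cdot l})$. The variable $\max_iz_{il}-\log N$ is standard Gumbel, with second moment below $2$. Hence $\mathbb E\|u^\circ\|^2\le D^2$ for $D=R\sqrt k(4+\log N)$.

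After $h$ local steps a client is within $h\eta\Lambda$ of $\hat u^t$. Summing the subgradient inequality over the $H$ steps, its final iterate $u_i$ satisfies
$$\|u_i-u^\circ\|^2\le\|\hat u^t-u^\circ\|^2-2\eta H\big(g_i(\hat u^t)-g_i(u^\circ)\big)+\eta^2H^2\Lambda^2.$$
Apply Jensen's inequality to the cohort average, take expectations, and telescope. Since $\eta=D/(\Lambda H\sqrt T)$, we obtain $\mathbb E[F(\bar u)-F(u^\circ)]\le\Lambda D/\sqrt T$. Finally, strong convexity of $\Phi$ gives
$$G\|\bar\theta-\theta^\star\|\le\frac{G^2}{2\lambda k}+\frac{\lambda k}2\|\bar\theta-\theta^\star\|^2\le\frac{GR}{4\sqrt k}+k\big(F(\bar u)-F(u^\circ)\big).$$
Combining this with (iii) proves the theorem. ∎

**Remark 1 (Exact Solutions).** If clients know their indices, $N$ scalars give zero bias. Take
$$g_i=\frac1N\sum_l\beta_l+\frac1{\alpha N}\big(f_i(\theta)-\beta_i\big)_+,$$
so that $\min_\beta\sum_ip_ig_i=\bar f$. Step (i) also shows that full-batch FedeRage with $\gamma=1$ and $\alpha\le\min_ip_i$ minimizes the worst-client loss exactly.

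## IV. Lower Bounds for Convex Lifts

We draw the weights at random. At the minimizer, the gradients of the clients lie in $\mathbb R^m$, so most of them are small linear combinations of the others. A small change in the other weights can then imitate the removal of such a client. The difficulty is that these linear combinations depend on the minimizer, and hence on the random weights themselves.

### A. Preliminary Lemmata

**Lemma 1 (Smoothing).** *To each convex Lipschitz $g:\mathcal U\to\mathbb R$ and each $\sigma>0$ one can assign a smooth, strongly convex $g^\sigma:\mathbb R^m\to\mathbb R$ with the following property. Suppose that $w_j>0$ and that $\sum_jw_jg_j$ has least-norm minimizer $u^\star$ on $\mathcal U$. Then, for every $\zeta\in\mathbb R^m$, the minimizer $u_\sigma$ of*
$$\sum_jw_jg_j^\sigma(u)-\sigma^2\langle\zeta,u\rangle$$
*tends to $u^\star$ as $\sigma\to0$.*

*Proof.* If $g$ is $\Lambda$-Lipschitz, put $\tilde g(u)=\min_{v\in\mathcal U}\{g(v)+(\Lambda+1)\|u-v\|\}$. This is a convex Lipschitz extension of $g$, and
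$$\tilde g(u)\ge g(\operatorname{proj}_{\mathcal U}u)+\operatorname{dist}(u,\mathcal U).$$
So $\tilde F=\sum_jw_j\tilde g_j$ has the same minimizers as the original sum. Mollify $\tilde g$ with uniform error at most $\sigma^2$ and add $\sigma\|u\|^2$ to get $g^\sigma$. With $W=\sum_jw_j$, comparing $u_\sigma$ with $u^\star$ gives
$$\tilde F(u_\sigma)-\tilde F(u^\star)+\sigma W\big(\|u_\sigma\|^2-\|u^\star\|^2\big)\le\sigma^2\big(2W+\|\zeta\|\,\|u_\sigma-u^\star\|\big).$$
The first difference is nonnegative. Hence $\limsup\|u_\sigma\|\le\|u^\star\|$ and $\tilde F(u_\sigma)\to\tilde F(u^\star)$, which forces $u_\sigma\to u^\star$. ∎

*The random weights.* Let $a_1,\dots,a_n$ be independent with density
$$\pi(t)=630(t-1)^4(2-t)^4\,\mathbf 1\{1\le t\le2\}.$$
Their joint density $\pi_n$ is twice continuously differentiable on $\mathbb R^n$. Put
$$s_j=(\log\pi)'(a_j),\qquad h_j=-(\log\pi)''(a_j)=\frac4{(a_j-1)^2}+\frac4{(2-a_j)^2}.$$
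Beta integrals give
$$\mathbb Es_j^2=\mathbb Eh_j=48,\qquad\mathbb Eh_j^2=4704.\tag{2}$$

*The law of the minimizer.* Let $g_1,\dots,g_n$ be smooth and strongly convex on $\mathbb R^m$, with $n\ge2$. Let $\zeta$ be an independent Gaussian vector with density $\varphi$, and let $u$ minimize $\sum_ja_jg_j(u)-\langle\zeta,u\rangle$. Write $y_j=\nabla g_j(u)$. For fixed $a$, the map $u\mapsto\zeta=\sum_ja_jy_j$ is a diffeomorphism. So $u$ has conditional density
$$\varphi\Big(\sum_ja_jy_j\Big)\det\Big(\sum_ja_j\nabla^2g_j(u)\Big).$$

Apply the Cauchy–Binet formula to square roots of the Hessians, and group the terms by the set $I$ of indices $j$ that they involve. The determinant becomes $\sum_{|I|\le m}P_I$. Each $P_I$ is nonnegative and depends only on $a_j$ and $\nabla^2g_j(u)$ for $j\in I$.

Given $(a,u)$, draw a set $I$ with probability proportional to $P_I$. Then $(a,u,I)$ has density $\pi_n(a)K(a,u,I)$, where
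$$K(a,u,I)=P_I\cdot\varphi\Big(\sum_ja_jy_j\Big).\tag{3}$$
We use (3) for all $a\in\mathbb R^n$ with $a_I\in[1,2]^I$, and set $K=0$ otherwise. The density of $(u,I)$ is
$$\nu(u,I)=\int\pi_n(a)K(a,u,I)\,da.$$
Let $K^{-i}$ and $\nu^{-i}$ be the same objects with $g_i$ omitted, so that $a_i$ becomes a dummy variable.

**Lemma 2 (Leverage).** *Let $y_j\in\mathbb R^m$ for $j$ in a finite set $A$, and let $I\subseteq A$ with $|I|\le m$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of*
$$V=\Big\{w\in\mathbb R^A:w_I=0,\ \sum_jw_jy_j=0\Big\}.$$
*Then $\operatorname{tr}\Pi\le2m$, so all but at most $4m$ indices $i$ have $\Pi_{ii}\le1/2$. Each such $i$ lies outside $I$ and satisfies*
$$y_i=\sum_{j\in A\setminus(I\cup\{i\})}c_jy_j,\qquad c_j=\frac{\Pi_{ij}}{1-\Pi_{ii}},\qquad\|c\|\le1.$$

*Proof.* The subspace $V$ has codimension at most $2m$. For $j\in I$ we have $\Pi e_j=e_j$, so $\Pi_{jj}=1$ and $\Pi_{ij}=0$ for $i\ne j$. The identity follows from $e_i-\Pi e_i\in V$. Since $\sum_j\Pi_{ij}^2=\Pi_{ii}$, we get $\|c\|^2=\Pi_{ii}/(1-\Pi_{ii})\le1$. ∎

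**Lemma 3 (Change of Weights).** *Let $K,K'$ be two kernels as above, with densities $\nu,\nu'$, and fix $(u,I)$. Suppose that a linear map $a\mapsto a+\Delta(a)$ has determinant one and that $K'(a+\Delta(a),u,I)=K(a,u,I)$ for all $a$. Then*
$$(\nu-\nu')_+(u,I)\le\int\pi_n(a)K(a,u,I)\Big(|\langle s,\Delta\rangle|+\sum_jh_j\Delta_j^2\Big)da.$$

*Proof.* A change of variables gives $\nu'(u,I)=\int\pi_n(a+\Delta)K(a,u,I)\,da$. With $Q=\sum_jh_j\Delta_j^2$, it suffices to show that
$$1-\frac{\pi_n(a+\Delta)}{\pi_n(a)}\le|\langle s,\Delta\rangle|+Q\qquad\text{for }a\in(1,2)^n.$$
This is trivial if $Q\ge1$. Otherwise $|\Delta_j|\le\frac12\min\{a_j-1,\,2-a_j\}$ for all $j$. The inequality $\log(1+z)\ge z-z^2$ for $|z|\le1/2$ then bounds the logarithm of the ratio below by $\langle s,\Delta\rangle-Q$. Conclude with $e^z\ge1+z$. ∎

### B. Client Availability and the Trained State

**Theorem 2 (Deletion Inequality).** *For all smooth, strongly convex $g_1,\dots,g_n$ on $\mathbb R^m$,*
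$$\boxed{\ \frac1n\sum_{i=1}^n\mathrm{TV}(\nu,\nu^{-i})\le65\Big(\frac mn\Big)^{1/4}.\ }$$

*Proof.* For each $(u,I)$, take $V$ and $\Pi$ from Lemma 2 with $A=[n]$.

*(i) Little of the score lies in the range of $\Pi$.* Fix $(u,I)$ and $w\in V$. By (3), $K$ is constant along lines in direction $w$. Integrating along these lines gives
$$0=\int(\partial_w^2\pi_n)K\,da=\int\pi_nK\Big(\langle s,w\rangle^2-\sum_jh_jw_j^2\Big)da.$$
Sum over an orthonormal basis of $V$ and integrate over $(u,I)$. This yields
$$\mathbb E\|s-\Pi s\|^2=\mathbb E\sum_j(1-\Pi_{jj})h_j.$$
Subtract this from $\mathbb E\|s\|^2=\mathbb E\sum_jh_j$. Cauchy–Schwarz, $\sum_j\Pi_{jj}^2\le2m$, and (2) then give
$$\mathbb E\|\Pi s\|^2=\mathbb E\sum_j\Pi_{jj}h_j\le\sqrt{2m\cdot4704\,n}\le97\sqrt{mn}.\tag{4}$$
This holds even though $\Pi$ and $a$ are dependent.

*(ii) Imitating a deletion.* Suppose that $\Pi_{ii}\le1/2$. Take $c$ from Lemma 2, extended by zero, and put $\Delta^i(a)=a_ic$. The map $a\mapsto a+\Delta^i$ has determinant one because $c_i=0$. It fixes $a_I$, and
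$$\sum_{j\ne i}(a_j+\Delta_j^i)y_j=\sum_ja_jy_j.$$
Since $i\notin I$, Lemma 3 applies with $K'=K^{-i}$. On the support of $\pi_n$ we have $a_i/(1-\Pi_{ii})\le4$, and therefore
$$|\Delta^i_j|\le4|\Pi_{ij}|,\qquad|\langle s,\Delta^i\rangle|\le4|(\Pi s)_i|+4\Pi_{ii}|s_i|.$$
Where $\Pi_{ii}>1/2$, we use $(\nu-\nu^{-i})_+\le\nu$.

*(iii) Summation.* Integrating over $(u,I)$ and summing over $i$ gives
$$\sum_i\mathrm{TV}(\nu,\nu^{-i})\le4m+4\sqrt n\,\mathbb E\|\Pi s\|+4\sqrt{2m}\,\mathbb E\|s\|+16\,\mathbb E\sum_j\Pi_{jj}h_j.$$
Put $r=(m/n)^{1/4}$. The theorem is trivial if $r\ge1/65$. Otherwise, (2) and (4) bound the right side by $n(40r+1600r^2)\le65nr$. ∎

The bound involves neither the curvature of the functions nor the variance of $\zeta$. Total variation is lower semicontinuous under weak convergence. By Lemma 1, the same bound thus holds for the unperturbed least-norm minimizers of convex Lipschitz functions on a compact convex set.

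**Corollary 1 (Rarity Is Hard to Detect).** *Fix a lift of dimension $m$, its seed, and arbitrary datasets. Let $p_i\propto\rho_ia_i$, where the $\rho_i$ are independent and uniform on $\{1,\rho_0\}$, and $2/\Gamma\le\rho_0<1$. Then*
$$\frac1N\sum_i\mathrm{TV}\big(\mathrm{Law}(u^\star\mid\rho_i=1),\ \mathrm{Law}(u^\star\mid\rho_i=\rho_0)\big)\le130\Big(\frac mN\Big)^{1/4}.$$

*Proof.* Apply Theorem 2 to the functions $\rho_ig_i^\sigma$ and average over $\rho$. The deleted law $\nu^{-i}$ does not depend on $\rho_i$, so the triangle inequality gives the bound for $u_\sigma$. Let $\sigma\to0$. ∎

FedeRage multiplies each gradient by a risk weight that lies in an interval of length $\gamma/\alpha$. For an average client, being rare therefore changes the expected risk weight at $u^\star$ by at most $130(\gamma/\alpha)((d+1)/N)^{1/4}$, whatever the data. This concerns $N\gg d$, so it does not conflict with the experiments on $30$ clients in [1].

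### C. The Case of Mild Skew

Both lower bounds use the following instances. Set $C_0=1625^4$ and choose $n$ with $C_0m\le n\le N$, so that
$$\delta:=65(m/n)^{1/4}\le1/25.$$
Form $n$ blocks of $B=\lfloor N/n\rfloor$ clients. Block $j$ receives a sign $x_j$, and each of its data points has a loss $\ell_j^{x_j}$ specified below. Leftover clients have zero loss and are attached to block 1. Thus
$$\bar f=\frac BN\sum_j\ell_j^{x_j},\qquad\frac BN\ge\frac1{2n}.\tag{5}$$
Each client of block $j$ has weight proportional to $\rho_ja_j$, where $(\rho,x)$ is independent of $a$.

Fix the seed of the lift. Let $g_j^\pm$ be the sum of the local objectives in block $j$ when $x_j=\pm1$. Then $u^\star$ minimizes $\sum_j\rho_ja_jg_j^{x_j}$. It suffices to bound from below the excess loss averaged over $(\rho,x,a)$, uniformly in the seed.

We may also replace $g_j^\pm$ by their smoothed versions and $u^\star$ by $u_\sigma$, with standard Gaussian $\zeta$. Indeed, suppose that a bound holds for all $\sigma$ and all Borel read-outs $\vartheta:\mathbb R^m\to\mathcal C$. By Lemma 1 and dominated convergence, it holds at $u^\star$ for continuous read-outs. These approximate every Borel read-out in $L^1(\mathrm{Law}(u^\star))$, and the excess loss is $G$-Lipschitz.

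From now on the functions are smoothed. We write $\nu_{\rho,x}$ for the density of $(u,I)$ associated with the family $(\rho_jg_j^{x_j})_{j\in[n]}$.

**Theorem 3 (Lower Bound at Skew Two).** *There are universal constants $c,C>0$ such that, if $\Gamma\ge2$ and $N\ge Cm$, every convex lift of dimension $m$ has*
$$\boxed{\ \text{bias}\ \ge\ c\,GR\,\frac{\sqrt{\min\{d,m\}}}{m}.\ }$$

*Proof.* Put $d_0=\min\{d,m\}$, and let $L$ be the least odd integer with $n:=Ld_0\ge C_0m$. Then $n\le(C_0+2)m$. Take all $\rho_j=1$ and arrange the blocks in $d_0$ rows of length $L$. A block $j$ in row $r$ has losses $\ell_j^\pm(\theta)=G(R\pm\theta_r)$. Draw $x$ uniformly among the sign arrays whose row sums $X_r$ all lie in $\{-1,1\}$.

For $\theta\in\mathcal C$, let $W$ count the rows with $X_r\theta_r\ge0$. Then
$$-\sum_rX_r\theta_r\le R\sqrt{d_0-W}\le R\sqrt{d_0}-\frac{RW}{2\sqrt{d_0}}.$$
The maximum of the left side over $\mathcal C$ is $R\sqrt{d_0}$. By (5), the excess loss of $\theta$ is at least $GRW/(4n\sqrt{d_0})$.

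Given $x$, choose $j$ uniformly among the blocks whose sign equals their row sum. There are at least $n/2$ of these, and the row $r$ of $j$ is uniform. Let $x'$ be $x$ with $x_j$ reversed, so that $X'_r=-X_r$. The map $(x,j)\mapsto(x',j)$ is an involution that preserves the law of the pair. Also $\nu_x^{-j}=\nu_{x'}^{-j}$. Theorem 2 gives
$$\mathbb E\,\mathrm{TV}(\nu_x,\nu_{x'})\le2\,\mathbb E\,\mathrm{TV}(\nu_x,\nu_x^{-j})\le4\delta\le\tfrac12.$$
For $\theta=\vartheta(u)$ we have
$$\nu_x(X_r\theta_r\ge0)+\nu_{x'}(X'_r\theta_r\ge0)\ge1-\mathrm{TV}(\nu_x,\nu_{x'}).$$
Taking expectations yields $\mathbb EW\ge d_0/4$. The expected excess loss is thus at least $GR\sqrt{d_0}/(16n)$. ∎

### D. Extension to Every Model Dimension

For $d=1$, Theorem 3 gives only $1/m$. To reach $1/\sqrt m$, we show that most rare blocks are simultaneously invisible.

Let $n=C_0m$ and $\rho_0=n^{-3/2}/2000$. Draw the pairs $(\rho_j,x_j)$ independently and uniformly from $\{1,\rho_0\}\times\{-1,1\}$. Call block $j$ *frequent* if $\rho_j=1$, and *rare* otherwise. The skew is at most $4000n^{3/2}$.

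**Lemma 4 (Invisible Rare Blocks).** *There is a random set $J$ of rare blocks, determined by $(u,I,\rho)$ and the signs of the frequent blocks, with $\mathbb E|J|\ge n/4$. Replacing $x_J$ by fresh uniform signs changes the law of $(u,I,\rho,x)$ by at most $1/64$ in total variation.*

*Proof.* *(i) The set.* Write $y_j^\pm=\nabla g_j^\pm(u)$. For a sign $e$, let $E_j^e$ be the event that
$$y_j^e=\sum_lc_l\,y_l^{x_l}$$
for some $c$ with $\|c\|\le1$, supported on the frequent blocks outside $I\cup\{j\}$. This event is determined by $(u,I)$ and the pairs $(\rho_l,x_l)$ with $l\ne j$. Let $J$ consist of the rare blocks $j\notin I$ for which both $E_j^+$ and $E_j^-$ hold.

*(ii) Its size.* Let $b_j^e$ be the probability that $E_j^e$ fails when $(u,I)$ is drawn from $\nu_{\rho,x}^{-j}$. In that experiment the event is independent of $(\rho_j,x_j)$. With $\delta_j=\mathrm{TV}(\nu_{\rho,x},\nu_{\rho,x}^{-j})$, it follows that
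$$\tfrac14b_j^e\le\mathbb P\big(\rho_j=1,\ x_j=e,\ E_j^e\text{ fails}\big)+\mathbb E\big[\mathbf 1\{\rho_j=1,\,x_j=e\}\,\delta_j\big].$$
Apply Lemma 2 to the set $A$ of frequent blocks and to $I\cap A$. It shows that $E_j^{x_j}$ fails for at most $4m$ frequent blocks. Theorem 2 gives $\sum_j\delta_j\le\delta n$. Summing the last display therefore yields $\sum_{j,e}b_j^e\le16m+4\delta n$. Returning to the undeleted law,
$$\sum_{j,e}\mathbb P(E_j^e\text{ fails})\le\sum_{j,e}\big(b_j^e+\mathbb E\delta_j\big)\le16m+6\delta n.$$
Since $|I|\le m$, we get $\mathbb E|J|\ge n/2-17m-6\delta n\ge n/4$.

*(iii) Resampling.* Fix $\epsilon\in\{-1,1\}^n$. Let $x'_j=\epsilon_jx_j$ for $j\in J$, and $x'_j=x_j$ otherwise. This leaves $J$ unchanged, so $(u,I,\rho,x)\mapsto(u,I,\rho,x')$ is an involution. It carries the joint density $4^{-n}\nu_{\rho,x}(u,I)$ to $4^{-n}\nu_{\rho,x'}(u,I)$.

Fix $(u,I,\rho,x)$. For $j\in J$, let $c^{j,\pm}$ be coefficient vectors witnessing $E_j^\pm$, and put
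$$\Delta(a)=\rho_0\sum_{j\in J}a_j\big(c^{j,x_j}-c^{j,x'_j}\big).$$
This vector depends only on rare coordinates of $a$, and is supported on frequent coordinates outside $I$. So $a\mapsto a+\Delta$ has determinant one and fixes $a_I$. By construction,
$$\sum_l\rho_l(a_l+\Delta_l)\,y_l^{x'_l}=\sum_l\rho_la_l\,y_l^{x_l}.$$
The factor $P_I$ is the same for $x$ and $x'$, because $I\cap J=\emptyset$. Hence Lemma 3 applies.

On the support of $\pi_n$ we have $\|\Delta\|\le4\rho_0n$. By (2), the total variation distance between the two joint laws is at most
$$4\rho_0n\,\mathbb E\|s\|+16\rho_0^2n^2\,\mathbb E\sum_jh_j\le\frac{4\sqrt{48}}{2000}+\Big(\frac{4\sqrt{48}}{2000}\Big)^2<\frac1{64}.$$
Averaging over a uniform $\epsilon$ completes the proof. ∎

**Theorem 4 (Lower Bound in Every Dimension).** *There are universal constants $c,C>0$ such that, if $d\ge1$, $\Gamma\ge Cm^{3/2}$ and $N\ge Cm$, every convex lift of dimension $m$ has*
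$$\boxed{\ \text{bias}\ \ge\ \frac{c\,GR}{\sqrt m}.\ }$$

*Proof.* Use the instances of Lemma 4 with
$$\ell_j^\pm(\theta)=\frac G2\Big(R\mp\theta_1+\frac{4\theta_1^2}{R\sqrt n}\Big).$$
These losses are nonnegative, convex and $G$-Lipschitz on $\mathcal C$. Put $X=\sum_jx_j$ and $\hat X=8\sqrt n\,\vartheta_1(u)/R$. If $|X|\le8\sqrt n$, then $\bar f$ is minimized at $\theta_1=RX/(8\sqrt n)$. By (5), the excess loss is then at least
$$\frac{GR\,(X-\hat X)^2}{64\,n^{3/2}}.\tag{6}$$

Let $X'$ be the sum of the signs after $x_J$ is resampled. Since $\mathbb E|J|\ge n/4$, we have $|J|\ge n/8$ with probability at least $1/8$. Condition on any $(u,I,\rho,x)$ for which this occurs. The possible values of $X'$ are spaced by $2$, and each has probability at most $\sqrt{8/n}$. So $|X'-\hat X|<\sqrt n/12$ has conditional probability at most
$$\big(\sqrt n/12+1\big)\sqrt{8/n}\le1/2.$$
Consequently $\mathbb P(|X'-\hat X|\ge\sqrt n/12)\ge1/16$.

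By Lemma 4, replacing $X'$ with $X$ loses at most $1/64$. By Chebyshev's inequality, requiring $|X|\le8\sqrt n$ loses at most another $1/64$. With probability at least $1/32$, the bound (6) therefore applies and is at least $GR/(9216\sqrt n)$. ∎

### E. The Number of Scalars

Theorems 3 and 4 count all shared coordinates. For loss-based lifts, unused model coordinates give no help, and only $k$ matters.

**Corollary 2 (Optimal Bias with $k$ Scalars).** *There is a universal $C$ with the following property. Let $k\ge1$ and $N\ge Ck$. Suppose either that $\Gamma\ge2$ and $d\ge k$, or that $\Gamma\ge Ck^{3/2}$. Then the infimum of the bias over loss-based lifts with $k$ scalars is*
$$\boxed{\ \Theta\big(GR/\sqrt k\big).\ }$$
*Moreover, let $\varepsilon\ge0$ and $k_\varepsilon=\min\{N,(GR/\varepsilon)^2\}$, with $k_0=N$. If $\Gamma\ge2$ and $d\ge k_\varepsilon\ge C$, the least number of scalars that gives bias at most $\varepsilon$ is $\Theta(k_\varepsilon)$.*

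*Proof.* The upper bounds are Theorem 1 and Remark 1.

For the lower bounds, consider instances whose losses depend only on the first $d_0$ coordinates. Setting the other coordinates to zero increases no $g_i$, so they vanish at the least-norm minimizer. The lift thus restricts to a lift of dimension $m=d_0+k$ for models of dimension $d_0$. Apply Theorem 3 with $d_0=k$, or Theorem 4 with $d_0=1$.

For the last claim, take $k=\lfloor c'k_\varepsilon\rfloor$ with a small universal $c'>0$, enlarging $C$ so that $k\ge1$. The bias then exceeds $\varepsilon$. A lift with fewer scalars can be padded with unused ones. ∎

**Remark 2 (The Price of the Average).** One threshold recovers the worst-client loss exactly (Remark 1). Recovering the average client loss exactly takes $\Theta(N)$ scalars in high dimension, even at skew two. No choice of risk levels, mini-batch size, or convex risk functional changes this order.

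## V. Conclusion and Future Work

A convex local objective with $k$ extra scalars can reduce participation bias to order $1/\sqrt k$ under plain averaging. In the regimes of Corollary 2, no loss-based convex objective does better. The multi-CVaR direction proposed in [1] is thus optimal within this class once clients add private offsets.

The lower bounds concern minimizers of fixed convex objectives. They do not cover methods that record participation, such as [6], [7]. Their constants are very large and have not been optimized.

**Future Directions.**

- *Low dimension with mild skew.* For $d\ll k$ and constant $\Gamma\ge2$, our bounds leave the optimal bias between the orders $\sqrt d/k$ and $1/\sqrt k$.
- *Using model coordinates as thresholds.* For general lifts with $d\gg k$, our lower bound is of order $1/\sqrt{d+k}$. We do not know whether it can be attained.
- *Rounds and mini-batches.* We do not claim that the second term of Theorem 1 is optimal. Algorithm 1 also evaluates full local losses, and a mini-batch version would need a separate analysis.

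## References

[1] H. Rahimi and D. Kalogerias, "FedeRage: Provably convergent agnostic federated learning under general client drift," arXiv:2609.21057, 2026.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[3] P. Theodoropoulos, K. E. Nikolakakis, and D. Kalogerias, "Federated learning under restricted user availability," in *Proc. ICASSP*, 2024.

[4] H. Rahimi and D. Kalogerias, "Convergence of agnostic federated averaging," arXiv:2507.10325, 2025.

[5] H. Rahimi and D. Kalogerias, "FedAVOT: Exact distribution alignment in federated learning via masked optimal transport," arXiv:2509.14444, 2025.

[6] S. Wang and M. Ji, "A lightweight method for tackling unknown participation statistics in federated averaging," in *Proc. ICLR*, 2024.

[7] X. Gu, K. Huang, J. Zhang, and L. Huang, "Fast federated learning in the presence of arbitrary device unavailability," in *Proc. NeurIPS*, 2021.

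[8] G. Morishita, "Who trains matters: Federated learning under enrollment and participation selection biases," arXiv:2604.26604, 2026.

[9] R. T. Rockafellar and S. Uryasev, "Optimization of conditional value-at-risk," *J. Risk*, vol. 2, no. 3, 2000.

[10] K. Pillutla, Y. Laguel, J. Malick, and Z. Harchaoui, "Federated learning with superquantile aggregation for heterogeneous data," arXiv:2112.09429, 2021.

[11] D. Levy, Y. Carmon, J. C. Duchi, and A. Sidford, "Large-scale methods for distributionally robust optimization," in *Proc. NeurIPS*, 2020.

[12] M. Mohri, G. Sivek, and A. T. Suresh, "Agnostic federated learning," in *Proc. ICML*, 2019.

[13] H. G. Ramaswamy and S. Agarwal, "Convex calibration dimension for multiclass loss matrices," *J. Mach. Learn. Res.*, vol. 17, 2016.

[14] J. Finocchiaro, R. Frongillo, and B. Waggoner, "Unifying lower bounds on prediction dimension of consistent convex surrogates," arXiv:2102.08218, 2021.

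[15] E. Cohen, "Size-estimation framework with applications to transitive closure and reachability," *J. Comput. Syst. Sci.*, vol. 55, no. 3, 1997.

[16] D. Mosk-Aoyama and D. Shah, "Fast distributed algorithms for computing separable functions," *IEEE Trans. Inf. Theory*, vol. 54, no. 7, 2008.

[17] T. Hazan and T. Jaakkola, "On the partition function and random maximum a-posteriori perturbations," in *Proc. ICML*, 2012.

[18] P. Indyk and D. Woodruff, "Tight lower bounds for the distinct elements problem," in *Proc. FOCS*, 2003.

[19] O. Bousquet and A. Elisseeff, "Stability and generalization," *J. Mach. Learn. Res.*, vol. 2, 2002.

[20] K. Chaudhuri, C. Monteleoni, and A. D. Sarwate, "Differentially private empirical risk minimization," *J. Mach. Learn. Res.*, vol. 12, 2011.

[21] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," in *Proc. ITCS*, 2015.

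[22] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
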